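# Resolution Threshold Analysis of Multi-Step Root-MUSIC with Small Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step root-MUSIC algorithm of Shaghaghi and Vorobyov removes a fraction $\gamma$ of the estimated signal–noise cross terms from the sample covariance matrix and estimates the directions of arrival (DOAs) again. In this paper, we determine how much resolution is gained by repeating the correction. We consider a uniform linear array of $M$ sensors in white Gaussian noise, at most $M$ snapshots, a fixed number of sources with a well-conditioned sample covariance, and an initial subspace leakage below a small constant. The DOAs are arbitrary. With $\gamma=1-1/n$ at step $n$, the squared errors are, with high probability, at most a constant times $(1+M/n)$ times the Cramér–Rao bound (CRB), once this quantity is small compared with the squared source spacings. Thus $n\le M$ steps lower the guaranteed resolution threshold by a factor of order $n$, and $M$ steps reach the order of the limit set by the CRB. We then let the spacing tend to zero and afterwards let the array grow. In this limit, no choice of factors in $[0,1]$ gains more than order $n$ for two positively correlated sources. For uncorrelated sources, likelihood-selected factors on a sufficiently fine grid reach any fixed relative accuracy in a number of steps independent of $M$. For two sources, the limit of every likelihood-selected step is found in closed form.

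## I. Introduction

Subspace methods such as MUSIC [1] and root-MUSIC [2] can resolve sources much closer than a beamwidth, but only above a threshold signal-to-noise ratio (SNR). For two sources, the threshold of MUSIC was approximated in [3]. It grows with the dimension of the noise subspace and can be lowered by beamspace processing [4], which requires a sector containing the sources. Methods based on the likelihood function [5] are another remedy.

A different approach was introduced by Shaghaghi and Vorobyov [6]. They use preliminary DOA estimates to subtract the signal–noise cross terms from the sample covariance matrix. They derived the resulting subspace leakage to first order and observed better resolution in simulations. With ten sensors, they found little benefit in further steps. A multi-step version based on ESPRIT was studied in [7], together with the error of the modified covariance matrix. However, neither work bounds the DOA errors or the resolution threshold.

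The classical analysis of root-MUSIC [8] is also of first order. Finite-sample bounds for MUSIC and ESPRIT are given in [9], and the strongest that we know for arbitrary DOAs is the ESPRIT bound of Huang and Liu [10]. For separated sources, the roots of root-MUSIC are localized in [11]. These results concern a single pass over the covariance matrix.

In this paper, we ask how many corrections are needed to resolve a given set of sources. We propose the predetermined factors $\gamma_n=1-1/n$. For $K$ sources with a well-conditioned covariance, $N\le M$ snapshots and small initial leakage, we show that the error at step $n$ is governed by $(1+M/n)\,\mathrm{CRB}$. No lower bound on the source separation is imposed beyond these noise conditions. In the limit of small spacing, we show that the resulting threshold cannot be improved in order by any other factors, and that uncorrelated sources can be resolved much faster.

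The mechanism is as follows. Only one of the $M-K$ noise dimensions affects a DOA estimate to first order, but all of them displace the roots at second order. A step with $\beta=1-\gamma$ moves the estimates toward the data by an amount proportional to $\beta$, while the second-order disturbance is proportional to $\beta^2$. Many small steps therefore suppress the disturbance.

Section II gives the system model, and Section III describes the algorithm. The resolution threshold is analyzed in Section IV. Section V contains numerical examples, and Section VI concludes the paper. The proofs are in Appendices A to D.

## II. System Model and Background

Let $\mathbf a(\omega)=[1,e^{-j\omega},\dots,e^{-j(M-1)\omega}]^T$. We identify each DOA with its spatial frequency $\omega$, taken modulo $2\pi$. For distinct $\omega_1,\dots,\omega_K$, the snapshots are

$$\mathbf x(t)=A\mathbf s(t)+\mathbf n(t),\qquad t=1,\dots,N,$$

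where $A=[\mathbf a(\omega_1),\dots,\mathbf a(\omega_K)]$ and the $\mathbf n(t)$ are independent $\mathcal N_C(0,\sigma^2I)$ vectors. We assume $2\le K\le N\le M$ and $K<M$.

The source waveforms are deterministic. Random sources independent of the noise are covered by conditioning. We assume that $S=N^{-1}\sum_t\mathbf s(t)\mathbf s^H(t)$ satisfies

$$\sigma_s^2I\preceq S\preceq\chi\sigma_s^2I \tag{1}$$

for a constant $\chi$. The sources may thus be correlated, but not coherent.

Let $\widehat R=N^{-1}\sum_t\mathbf x(t)\mathbf x^H(t)$, and let $P$ be the projector onto the range of $A$. For a projector $Q$, write $Q^\perp=I-Q$.

Given a covariance estimate, root-MUSIC forms the projector $Q$ onto its $K$ leading eigenvectors and continues $\|Q^\perp\mathbf a(\omega)\|^2$ to a Laurent polynomial in $z=e^{j\omega}$. It returns the angles of the $K$ roots in the closed unit disc that are nearest to the unit circle. Roots on the circle are counted with half their multiplicity.

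## III. Proposed Method

The algorithm is listed in Table I. Here $\widehat P_n$ projects onto the steering vectors of the estimates at step $n$, with derivatives used if estimates coincide. The first two steps form the algorithm of [6]. Note that every step modifies the original matrix $\widehat R$.

**Table I. Multi-step root-MUSIC algorithm**

| Step | Operation |
|---|---|
| $1$ | Apply root-MUSIC to $\widehat R$. |
| $n\ge2$ | Form $T=\widehat P_{n-1}\widehat R\widehat P_{n-1}^\perp$, choose $\gamma_n\in[0,1]$, and apply root-MUSIC to $\widehat R-\gamma_n(T+T^H)$. |

We write $\beta_n=1-\gamma_n$ and $\beta_1=1$, and consider two rules.

The proposed *harmonic rule* is $\gamma_n=1-1/n$. It needs no search and no knowledge of the SNR.

The *stochastic maximum likelihood (SML) rule* of [6] chooses a $\gamma_n$ in a closed set $\Gamma\subset[0,1]$ whose estimates minimize

$$F_{SML}=\ln\det\Big(\widehat P_n\widehat R\widehat P_n+\frac{\operatorname{Tr}\{\widehat P_n^\perp\widehat R\}}{M-K}\widehat P_n^\perp\Big).$$

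## IV. Resolution Threshold

### A. Definitions

Define

$$\epsilon^2=\frac{M\sigma^2}{N\sigma_s^2\,\sigma_{\min}^2(A)}.$$

For $\epsilon\le1$, the expected first-step leakage derived in [6] is of order $\epsilon^2$. Let $\Delta_k=\min_{l\ne k}|\omega_k-\omega_l|$.

The conditional CRB matrix is $\frac{\sigma^2}{2N}[\operatorname{Re}((\dot A^HP^\perp\dot A)\odot S^T)]^{-1}$, where $\dot A$ has columns $\mathbf a'(\omega_k)$ [12]. By (1) and the Schur product theorem, its diagonal entries satisfy

$$\mathrm{CRB}_k\asymp\frac{\sigma^2}{N\sigma_s^2\|P^\perp\mathbf a'(\omega_k)\|^2}. \tag{2}$$

The relation $\mathrm{CRB}_k\approx\Delta_k^2$ describes the statistical resolution limit [13].

### B. Analysis of the harmonic rule

**Theorem 1.** *For every $K$, $\chi$ and $0<\eta<1$, there are $c,C>0$, depending on nothing else, with the following property. If $\epsilon\le c$, then with probability at least $1-\eta$ the harmonic rule satisfies, for all $n\ge1$,*

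$$\|\widehat P_n^\perp A\|_F^2\le C\Big(1+\frac Mn\Big)\frac{\sigma^2}{N\sigma_s^2}. \tag{3}$$

*On the same event, if $(1+M/n)\,\mathrm{CRB}_k\le c\Delta_k^2$ for all $k$, the estimates can be labeled so that*

$$|\hat\omega_k^{(n)}-\omega_k|^2\le C\Big(1+\frac Mn\Big)\mathrm{CRB}_k,\qquad k=1,\dots,K. \tag{4}$$

The proof is in Appendices A and B. It also shows that $\mathrm{CRB}_k\lesssim\epsilon^2/M^3$. The squared-error bound of [10, Theorem 3.3] for ESPRIT is essentially of order $\epsilon^2$, under the same kind of leakage condition. Where (4) applies, it is smaller than that bound by a factor of order at least $M^2$ at the first step, and at least $M^3$ after $M$ steps.

Consider now a cluster $\omega_k=\omega_0+\delta x_k$ with fixed $x_1<\dots<x_K$. Let $P_0$ project onto the span of $\mathbf a^{(i)}(\omega_0)$, $0\le i<K$, and put

$$\mathbf h=\frac{P_0^\perp\mathbf a^{(K)}(\omega_0)}{K!},\qquad\Lambda=\frac{N\sigma_s^2\|\mathbf h\|^2\delta^{2K}}{\sigma^2}.$$

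For $M\delta\lesssim1$, Lemma 1 gives $\mathrm{CRB}_k\asymp\delta^2/\Lambda$ and $\epsilon^2\asymp M(M\delta)^2/\Lambda$. Theorem 1 therefore guarantees resolution when $\Lambda$ exceeds a constant times

$$\max\{1,\;M/n,\;M(M\delta)^2\}.$$

The three terms come from the CRB, the number of steps, and the leakage condition.

### C. Analysis of arbitrary scaling factors

To see whether the term $M/n$ is necessary, we use the following *cluster regime*.

1. First $\delta\to0$, with $M$, $N$, $\Lambda$ and the waveforms fixed. In this limit $\epsilon\to0$.
2. Then $M\to\infty$, $\Lambda\to\infty$ and $\tau=M/\Lambda\to\infty$, while $S/\sigma_s^2$ tends to a matrix $S_0=[S_{kl}]\succ0$.

An event holds *asymptotically* if $\lim_M\liminf_{\delta\to0}\Pr=1$. Let $\mathcal E_n=\max_k|\hat\omega_k^{(n)}-\omega_k|/\delta$, with the estimates in increasing order.

Represent the estimates by the monic polynomial $f_n$ with zeros $(\hat\omega^{(n)}_k-\omega_0)/\delta$. Let $p(x)=\prod_k(x-x_k)$, let $\mathbf l(x)$ be the vector of Lagrange polynomials for the $x_k$, and put

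$$q(x)=\mathbf l^T(x)S_0^{-1}\mathbf l(x).$$

Suppose that $f$ is real and monic of degree $K$, and that $g\ge0$ has degree at most $2K-2$. Factor $f^2+g=\prod_k((x-a_k)^2+b_k^2)$ and define $\Phi(f,g)=\prod_k(x-a_k)$. It is shown in Appendix C that, as $\delta\to0$, the algorithm becomes

$$f_n=\Phi\big((1-\beta_n)f_{n-1}+\beta_n\hat p,\;\beta_n^2\hat q\big), \tag{5}$$

where the random polynomials satisfy $\hat p\to p$ and $\hat q/\tau\to q$ in probability.

The polynomial $\hat q$ is quadratic in the noise. If it is dropped, every step returns $\hat p$ at high SNR. A first-order analysis therefore cannot show the gain in resolution.

For $K=2$, take $x_1=-1$ and $x_2=1$, and let $\xi_n$ be the ratio of the estimated to the true separation. Then $q$ is proportional to $x^2-2mx+w$, where

$$m=\frac{S_{22}-S_{11}}{S_{11}+S_{22}+2\operatorname{Re}S_{12}},\qquad w=\frac{S_{11}+S_{22}-2\operatorname{Re}S_{12}}{S_{11}+S_{22}+2\operatorname{Re}S_{12}}>m^2.$$

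**Theorem 2.** *In the cluster regime, let $K=2$ and $\operatorname{Re}S_{12}>0$, so that $w<1$. For every $\theta>0$ there is $c>0$ such that, asymptotically,*

$$\xi_n^2\le w+\theta\quad\text{for all }n\le cM/\Lambda\text{ and all }\gamma_2,\dots,\gamma_n\in[0,1].$$

The factors may depend on the data and even on the true DOAs. By Theorems 1 and 2, the number of steps needed to locate such a pair within a small fixed fraction of its spacing is of exact order $M/\Lambda$. The harmonic rule attains this order.

### D. Analysis of the SML rule

Uncorrelated sources are not subject to this limitation.

**Theorem 3.** *In the cluster regime, let $S_0$ be diagonal, with any $K\ge2$. Let $\Gamma$ contain $1$ and the points $1-2^{-i}$, $0\le i\le\log_2M$. There are $c,C>0$, depending only on $S_0$ and the $x_k$, such that under the SML rule, for each fixed $n$, asymptotically*

$$\mathcal E_1\ge c\qquad\text{and}\qquad\mathcal E_n\le C/n.$$

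Root-MUSIC thus fails throughout $1\ll\Lambda\ll M$, while a bounded number of corrections reaches any given accuracy. The hypothesis on $S_0$ covers independent Gaussian sources with $N\to\infty$.

The grid must refine near $\gamma=1$. With a fixed finite grid, every step has the same limit as root-MUSIC (Appendix D).

**Theorem 4.** *In the cluster regime, let $K=2$ and $\Gamma=[0,1]$, with any $S_0\succ0$. Put $\mu_1=0$ and $\mu_{n+1}=(1+\mu_n^2)/2$. Under the SML rule, for each fixed $n$, the midpoint error is $o(\delta)$ and*

$$\xi_n^2\to\max\big\{m^2,\;\min\{1,\;m^2+(w-m^2)\mu_n^2\}\big\} \tag{6}$$

*in probability.*

Since $1-\mu_n\sim2/n$, the rate in Theorem 3 is exact for two sources.

## V. Numerical Examples

Table II evaluates (6), with $r$ denoting the real correlation coefficient. The entries are limiting values, not simulation results.

**Table II. Estimated separation divided by true separation**

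| Sources | $n=1$ | $2$ | $3$ | $4$ | $5$ | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Equal powers, $r=0$ | 0 | 0.500 | 0.625 | 0.695 | 0.742 | 1 |
| Power ratio 3, $r=0$ | 0.500 | 0.661 | 0.737 | 0.783 | 0.814 | 1 |
| Equal powers, $r=0.9$ | 0 | 0.115 | 0.143 | 0.160 | 0.170 | 0.229 |
| Equal powers, $r=-0.5$ | 0 | 0.866 | 1 | 1 | 1 | 1 |

In the first row, root-MUSIC merges the sources, and the two-step algorithm reports exactly half their separation. In the third row, no fixed number of steps recovers more than 23% of the separation. The harmonic rule recovers all of it once $n\gg M/\Lambda$.

The window $1\ll\Lambda\ll M$ spans at most 10 dB for the ten-sensor array of [6]. The modest gains reported there are therefore compatible with our results, which predict large gains only for large arrays.

## VI. Conclusion

The effect of repeated covariance correction on root-MUSIC has been analyzed. Under (1), with $N\le M$ and small initial leakage, the harmonic rule reduces the factor $M$ in the resolution threshold to $1+M/n$. In the cluster regime, this is optimal in order for a positively correlated pair, while uncorrelated sources need only a bounded number of likelihood-selected steps. The constants have not been optimized, and Theorems 2 to 4 have been proved only in the stated iterated limit.

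## Appendix A. Roots of the Root-MUSIC Polynomial

In Appendices A and B, implied constants depend only on $K,\chi,\eta$, and $c$ denotes a sufficiently small constant.

Put $y=M\omega$, with distances taken modulo $2\pi M$, and $\mathbf b(y)=\mathbf a(y/M)/\sqrt M$. Then $\|\mathbf b(y)\|\le e^{|\operatorname{Im}y|}$. For a projector $Q$, define the entire function

$$D_Q(y)=\mathbf b(\bar y)^HQ^\perp\mathbf b(y).$$

Its zeros correspond to the roots $z=e^{jy/M}$.

For a tuple $\mathcal U$ of $L\le K$ real nodes $u_l$, let $P_{\mathcal U}$ project onto the span of the $\mathbf b(u_l)$, with derivatives at repeated nodes. Write $D_{\mathcal U}=D_{P_{\mathcal U}}$ and

$$\varphi_{\mathcal U}(y)=\prod_l\min(1,|y-u_l|),\quad g_{\mathcal U}(y)=\prod_l2M\sin\frac{y-u_l}{2M},\quad\Psi_{\mathcal U}=\frac{D_{\mathcal U}}{g_{\mathcal U}^2}.$$

The true nodes $y_k=M\omega_k$ form the tuple $\mathcal Y$.

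**Lemma 1.** *There is $r_0\in(0,1/K]$, depending only on $K$, such that $|D_{\mathcal U}(y)|\asymp\varphi_{\mathcal U}(y)^2$ for $|\operatorname{Im}y|\le r_0$.*

*Proof.* Let $y$ be real and not a node. We use an interpolating polynomial of the type found in [14]. Put $z=e^{-jy/M}$, $z_l=e^{-ju_l/M}$, $m_0=\lfloor M/(L+1)\rfloor$ and $n_l=\min(m_0,\lfloor\pi M/|y-u_l|\rfloor)$. The polynomial

$$\psi(t)=\frac1{m_0}\sum_{i=0}^{m_0-1}(t/z)^i\prod_l\big(1-(t/z_l)^{n_l}\big)$$

has degree less than $M$ and vanishes at the $z_l$. By Parseval's identity, its coefficient vector has norm at most $2^Lm_0^{-1/2}$. The choice of $n_l$ gives $|\psi(z)|\gtrsim\varphi_{\mathcal U}(y)$. The Cauchy–Schwarz inequality then gives $\|P_{\mathcal U}^\perp\mathbf b(y)\|\gtrsim\varphi_{\mathcal U}(y)$.

Now fix a real $y_0$, and divide $D_{\mathcal U}$ by the factors $(y-u_l)^2$ with $|u_l-y_0|\le2$. The quotient is analytic. By the maximum principle, it is $O(1)$ on $|y-y_0|\le3$. It is $\gtrsim1$ at $y_0$, so by Cauchy's estimate its modulus is $\asymp1$ on a disc of fixed radius. ∎

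In particular, for real $y$,

$$\Psi_{\mathcal U}(y)\asymp\prod_l\max(1,|y-u_l|)^{-2}. \tag{7}$$

Let $B=A/\sqrt M$, $\varsigma=\sigma_{\min}(B)$ and $\varphi_k=\prod_{l\ne k}\min(1,|y_k-y_l|)$. Lemma 1 gives $\|P^\perp\mathbf b'(y_k)\|\asymp\varphi_k$. It also shows that the $k$th row of $B^\dagger$ has norm $\asymp1/\varphi_k$, so $\varsigma\asymp\min_k\varphi_k$. With (2), these facts yield the orders of $\mathrm{CRB}_k$ and $\epsilon$ quoted in Section IV-B.

**Lemma 2.** *Let $\mathcal U$ have $K$ nodes, and let $Q$ be a projector with $\theta=\|Q-P_{\mathcal U}\|\le c$. Then $D_Q$ has exactly $2K$ zeros in $|\operatorname{Im}y|\le r_0$. Root-MUSIC returns a tuple $\mathcal V$ which, suitably labeled, satisfies $|v_l-u_l|\le1$ and*

$$g_{\mathcal V}(y)^2\,\Psi_{\mathcal U}(y)\le(1+C\theta)D_Q(y)\quad\text{for all real }y. \tag{8}$$

*Proof.* Let $\mathcal O$ be the union of the discs of radius $r_0/2$ about the nodes. Each of its components has diameter at most $1$. In the strip and outside $\mathcal O$, Lemma 1 gives $D_Q/D_{\mathcal U}=1+O(\theta)$.

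By Rouché's theorem, each component contains twice as many zeros of $D_Q$ as nodes, and the strip contains no others. Since $D_Q\ge0$ on the real axis, the zeros form pairs $v_l\pm jw_l$. These are the roots selected by root-MUSIC. Put

$$F(y)=\prod_l4M^2\sin\frac{y-v_l-jw_l}{2M}\sin\frac{y-v_l+jw_l}{2M}.$$

For $y$ in the strip at distance at least $r_0/4$ from $\mathcal O$, the argument principle and integration by parts give

$$\log\frac{F(y)}{g_{\mathcal U}(y)^2}=\frac1{2\pi j}\oint_{\partial\mathcal O}\frac1{2M}\cot\frac{y-t}{2M}\,\log\frac{D_Q(t)}{D_{\mathcal U}(t)}\,dt=O(\theta).$$

Hence $D_Q/(F\Psi_{\mathcal U})=1+O(\theta)$ at these points. This ratio is analytic in the strip, so the maximum principle extends the estimate to the whole real axis. Finally, $F\ge g_{\mathcal V}^2$ there, because $|\sin(a+jb)|\ge|\sin a|$. ∎

**Lemma 3.** *There is a deterministic matrix $\Omega\succeq0$ with $\|\Omega\|_F=1$ and the following property. Let $\mathbf v$ lie in the span of at most $K+1$ vectors $\mathbf b(u_l)$, with each real $u_l$ within distance $1$ of a true node. Then $|\mathbf w^H\mathbf v|\lesssim\|\mathbf v\|\,\|\Omega\mathbf w\|$ for all $\mathbf w$.*

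*Proof.* Take $\Omega^2$ proportional to $\sum_k\int_{|y-y_k|\le5}\mathbf b(y)\mathbf b(y)^H$, integrated with respect to area. This sum has trace $\asymp1$. The mean value inequality gives $|\mathbf w^H\mathbf b(y)|\lesssim\|\Omega\mathbf w\|$ for $|y-y_k|\le4$.

We use induction on the number of nodes. Suppose that the claim holds for $\mathcal U$, and add a new node $u$. The function $\mathbf w^HP_{\mathcal U}^\perp\mathbf b(y)$ is $O(\|\Omega\mathbf w\|)$ on $|y-u|\le3$ and vanishes at the old nodes. Dividing out these zeros as in Lemma 1 gives

$$|\mathbf w^HP_{\mathcal U}^\perp\mathbf b(u)|\lesssim\varphi_{\mathcal U}(u)\|\Omega\mathbf w\|\lesssim\|P_{\mathcal U}^\perp\mathbf b(u)\|\,\|\Omega\mathbf w\|.$$

Thus the new Gram–Schmidt vector satisfies the claim. Repeated nodes follow by continuity. ∎

## Appendix B. Error of the Harmonic Rule

Divide the data matrix by $\sigma_s\sqrt{MN}$ to obtain

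$$Y=B\Sigma+\nu W,\qquad\nu^2=\frac{\sigma^2}{MN\sigma_s^2}.$$

Here $\Sigma\Sigma^H=S/\sigma_s^2$, and $W$ has independent $\mathcal N_C(0,1)$ entries. Put $\vartheta=\nu\sqrt M=\epsilon\varsigma$ and $Z_0=\nu P^\perp W$.

Let $\Pi$ project onto the span of the columns of $\Sigma^H$ and $W^HP$. It has rank at most $2K$ and is independent of $Z_0$. Define the seminorm

$$[X]=\sup_{i\ge0}\frac{\|\Omega(Z_0Z_0^H)^iX\|}{(2\|Z_0\|^2)^i}.$$

It satisfies $\|\Omega X\|\le[X]\le\|X\|$, $[XX']\le[X]\|X'\|$ and $[Z_0Z_0^HX]\le2\|Z_0\|^2[X]$.

We claim that, with probability at least $1-\eta$,

$$\|W\|\lesssim\sqrt M,\qquad[Z_0\Pi]\lesssim\nu. \tag{9}$$

The first bound is standard, since $N\le M$. For the second, let $T_i=(Z_0Z_0^H)^iZ_0\Pi/\|Z_0\|^{2i+1}$. Then $\|T_i\|_F^2\le2K$, and the law of $T_i$ is invariant under unitary maps of the noise subspace. Hence $\mathbb E\|\Omega T_i\|_F^2\le2K/(M-K)\lesssim1/M$. Markov's inequality for $\sum_i4^{-i}\|\Omega T_i\|_F^2$ proves the claim.

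The rest of the argument is deterministic on the event (9). For current estimates $\mathcal U$, put

$$E=P_{\mathcal U}^\perp B,\qquad d=\|E\|_F,\qquad\zeta=(\vartheta+d)/\varsigma,\qquad B_1=P_{\mathcal U}B.$$

Note that $\|P_{\mathcal U}-P\|\le d/\varsigma$.

**Lemma 4.** *If $\zeta\le c$ and $0\le\beta\le1$, the signal subspace of the modified covariance matrix is the range of $B_1+\beta G$, where*

$$\|G-E\|\lesssim\vartheta+\zeta d,\qquad[G-E]\lesssim\nu+\zeta d. \tag{10}$$

*Proof.* We have $\|B_1^\dagger\|\le2/\varsigma$ and $P_{\mathcal U}Y=B_1\tilde\Sigma$, where

$$\tilde\Sigma=\Sigma+\nu B_1^\dagger W=\Sigma+O(\zeta).$$

Also,

$$Z:=P_{\mathcal U}^\perp Y=E\Sigma+Z_0+O(\zeta d).$$

With $\tilde S=\tilde\Sigma\tilde\Sigma^H$ and $H=B_1^HB_1$, the modified matrix is proportional to

$$R_\beta=B_1\tilde SB_1^H+\beta\big(B_1\tilde\Sigma Z^H+Z\tilde\Sigma^HB_1^H\big)+ZZ^H\succeq0.$$

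Following the fixed-point method of [15], consider

$$G=Z\tilde\Sigma^\dagger+\big(ZZ^HG-\beta^2G\tilde\Sigma Z^HG\big)H^{-1}\tilde S^{-1}. \tag{11}$$

The right side is a contraction on a ball of radius $C(\vartheta+d)$ in the space of matrices with $P_{\mathcal U}G=0$. Its fixed point satisfies

$$G=Z\tilde\Sigma^\dagger+O(\zeta^2(\vartheta+d)). \tag{12}$$

Direct multiplication gives $R_\beta(B_1+\beta G)=(B_1+\beta G)J$, where

$$J=\tilde SH+\beta^2\tilde\Sigma Z^HG=(\tilde S+O(\zeta^2))H.$$

The eigenvalues of $J$ are therefore $\gtrsim\varsigma^2$. By interlacing, the $(K+1)$th largest eigenvalue of $R_\beta$ is at most $\|Z\|^2\lesssim\zeta^2\varsigma^2$. So this invariant subspace is the signal subspace.

Next, $\tilde\Sigma(I-\Pi)=B_1^\dagger P_{\mathcal U}P^\perp Z_0(I-\Pi)=O(d\vartheta/\varsigma^2)$. It follows that

$$Z\tilde\Sigma^\dagger=E+Z_0\Pi\tilde\Sigma^\dagger+O(\zeta d).$$

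With (12), this gives the first bound in (10). For the second, insert $ZZ^H=Z_0Z_0^H+O(d(\vartheta+d))$ in (11) and use (9):

$$[G-E]\lesssim\nu+\zeta d+\zeta^2\big([G-E]+d\big).$$

The term $\zeta^2[G-E]$ can be absorbed on the left. ∎

*Proof of Theorem 1.* We track the quantity

$$V(\mathcal U)=\sum_k\Psi_{\mathcal Y}(y_k)\,g_{\mathcal U}(y_k)^2.$$

Suppose that $\zeta\le c$. Lemma 2, applied to $\mathcal Y$ and $Q=P_{\mathcal U}$, gives $|u_l-y_l|\le1$. By (7), $\Psi_{\mathcal U}(y_k)\asymp\Psi_{\mathcal Y}(y_k)$, and so $V(\mathcal U)\asymp d^2$.

Let $Q$ now be the new signal projector. Lemma 4 gives $\|Q-P_{\mathcal U}\|\lesssim\beta\zeta$. Let $\mathbf e_k$ and $\mathbf g_k$ be the columns of $E$ and $G$. Since $B=(B_1+\beta G)+(E-\beta G)$,

$$
\begin{aligned}
D_Q(y_k)&\le\|(1-\beta)\mathbf e_k-\beta(\mathbf g_k-\mathbf e_k)\|^2\\
&\le(1-\beta)^2\|\mathbf e_k\|^2+C\beta\|\mathbf e_k\|(\nu+\zeta d)+C\beta^2(\vartheta+\zeta d)^2 .
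\end{aligned}
$$

The cross term was bounded by Lemma 3 and the second estimate in (10). This step is where $\nu$ replaces the larger $\vartheta$.

Now use (8), multiply by $\Psi_{\mathcal Y}(y_k)/\Psi_{\mathcal U}(y_k)$, and sum over $k$. Since $\|\mathbf e_k\|^2=\Psi_{\mathcal U}(y_k)g_{\mathcal U}(y_k)^2$, we obtain, with $V=V(\mathcal U)$,

$$V(\mathcal V)\le(1+C\beta\zeta)\Big((1-\beta)^2V+C\beta\big(\nu\sqrt V+\zeta V\big)+C\beta^2\vartheta^2\Big). \tag{13}$$

The first step is the case $\beta=1$, $\mathcal U=\mathcal Y$, and gives $V_1\le C_1\vartheta^2$. For $\beta\le1/2$, we have $(1-\beta)^2\le1-3\beta/2$ and $C\nu\sqrt V\le V/8+O(\nu^2)$. For small $\zeta$, (13) thus yields

$$V_n\le\Big(1-\frac5{4n}\Big)V_{n-1}+C_1\Big(\frac{\nu^2}n+\frac{\vartheta^2}{n^2}\Big),\qquad n\ge2.$$

Since $(1-\frac5{4n})\frac1{n-1}\le\frac1n-\frac1{4n^2}$, induction gives

$$V_n\le4C_1\Big(\nu^2+\frac{\vartheta^2}n\Big)=4C_1\nu^2\Big(1+\frac Mn\Big). \tag{14}$$

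The hypothesis $\zeta\le c$ is maintained during the induction. Indeed, the new nodes are within distance $2$ of the true ones, so (7) gives $d^2\asymp V_n\lesssim\vartheta^2$ and $\zeta\lesssim\epsilon$. This also proves (3).

To prove (4), we use the classical root inclusion discs [16]. Let $z_k=e^{j\omega_k}$. Let $\mathsf p$ and $\mathsf f$ be the monic polynomials with zeros $z_k$ and $e^{j\hat\omega_k^{(n)}}$, respectively. Then

$$\frac{\mathsf f(z)}{\mathsf p(z)}=1+\sum_k\frac{c_k}{z-z_k},\qquad c_k=\frac{\mathsf f(z_k)}{\mathsf p'(z_k)}.$$

Because $\|P^\perp\mathbf b'(y_k)\|^2=\Psi_{\mathcal Y}(y_k)g_{\mathcal Y}'(y_k)^2$, the $k$th term of $V_n$ equals $|c_k|^2\|P^\perp\mathbf a'(\omega_k)\|^2/M$. By (2) and (14), $|c_k|\le R_k$, where $R_k^2=C(1+M/n)\mathrm{CRB}_k$.

The hypothesis of (4) ensures that $R_k\le\min_{l\ne k}|z_k-z_l|/(4K)$. On the circle $|z-z_k|=2R_k$, we then have $|\mathsf f/\mathsf p-1|\le\frac12+\frac{K-1}{2K}<1$. The corresponding discs are disjoint, and by Rouché's theorem each contains one zero of $\mathsf f$. ∎

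## Appendix C. Small-Spacing Limit and Arbitrary Scaling Factors

Fix $M$, $N$, $\Lambda$, $\Sigma$ and the realization $W$, and let $\delta\to0$. Put

$$\bar{\mathbf h}=\frac{\mathbf h}{\|\mathbf h\|},\qquad\varrho=\frac{\|\mathbf h\|\delta^K}{\sqrt M}=\nu\sqrt\Lambda,\qquad\Xi=\Lambda^{-1/2}P_0^\perp W\Sigma^\dagger.$$

Let the current polynomial $f$ have bounded zeros, and let $\mathbf f=[f(x_k)]_k$. The limits below are uniform in $f$ and $\beta$.

Newton interpolation gives $P_{\mathcal U}\to P_0$ and $E/\varrho\to\bar{\mathbf h}\mathbf f^T$. Since $\varsigma\asymp\delta^{K-1}$, we have $\zeta=O(\delta)$. Lemma 4 and (12) apply with constants depending on $W$, and give

$$Z/\varrho\to\bar{\mathbf h}\mathbf f^T\Sigma+\Lambda^{-1/2}P_0^\perp W,\qquad G/\varrho\to\bar{\mathbf h}\mathbf f^T+\Xi.$$

For bounded complex $x$, Lagrange interpolation at the true nodes and $Q\to P_0$ give

$$Q^\perp\mathbf b(M\omega_0+M\delta x)=Q^\perp B\,\mathbf l(x)+\varrho\,p(x)\bar{\mathbf h}+o(\varrho).$$

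Moreover, $Q^\perp B=Q^\perp(E-\beta G)$ and $\mathbf f^T\mathbf l=f-p$. Therefore

$$\varrho^{-1}Q^\perp\mathbf b\to\big((1-\beta)f+\beta p\big)\bar{\mathbf h}-\beta\,\Xi\mathbf l.$$

Define two real polynomials by their values on the real axis:

$$\hat p=p-\operatorname{Re}(\bar{\mathbf h}^H\Xi\mathbf l),\qquad\hat q=\|\Xi\mathbf l\|^2-\big(\operatorname{Re}(\bar{\mathbf h}^H\Xi\mathbf l)\big)^2\ge0.$$

Then $\varrho^{-2}D_Q\to((1-\beta)f+\beta\hat p)^2+\beta^2\hat q$ locally uniformly in $x$. The limit is monic of degree $2K$. By Hurwitz's theorem and Lemma 2, its zeros are the limits of the selected roots. This proves (5) for any finite number of steps, uniformly over the scaling factors.

Up to a constant,

$$F_{SML}=\ln(\det\tilde S\det H)+(M-K)\ln\|Z\|_F^2,$$

evaluated at the candidate estimates. Here $\det\tilde S\to\det(\Sigma\Sigma^H)$ and $\det H/\det(B^HB)\to1$. Every limit of SML choices thus minimizes, among the candidates in (5),

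$$\hat L(f)=\mathbf f^T\Sigma\Sigma^H\mathbf f+2\operatorname{Re}\big(\bar{\mathbf h}^H\Xi\,\Sigma\Sigma^H\mathbf f\big).$$

In an orthonormal basis of the range of $P_0^\perp$, the matrix $\Xi$ has $M-K$ independent Gaussian rows, and $\mathbb E\,\Xi^H\Xi=\Lambda^{-1}(M-K)(\Sigma\Sigma^H)^{-1}$. In the second limit, the law of large numbers gives, in probability,

$$\hat p\to p,\qquad\hat q/\tau\to q,\qquad\hat L(f)\to L(f):=\mathbf f^TS_0\mathbf f. \tag{15}$$

*Proof of Theorem 2.* Shift $x$ by $o(1)$ so that $\hat p=x^2-\hat s$, and write $\hat q=\hat\tau(x^2-2\hat mx+\hat w)$. By (15), with probability tending to one, $\hat\tau\asymp\tau$, $\hat m^2<\hat w$, and $(\hat s,\hat w)$ is close to $(1,w)$.

The map $\Phi$ preserves the sum of the zeros. Hence $f_n=x^2-s_n$ with $s_n=\xi_n^2\ge0$. Put $t=(1-\beta_n)s_{n-1}+\beta_n\hat s$ and $\alpha=\beta_n^2\hat\tau$. If $s=s_n>0$, then

$$(x^2-t)^2+\alpha(x^2-2\hat mx+\hat w)=(x^2-2\sqrt s\,x+A_1)(x^2+2\sqrt s\,x+A_2).$$

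Comparing coefficients gives $A_1+A_2=4s+\alpha-2t$, $A_1-A_2=-\alpha\hat m/\sqrt s$ and $A_1A_2=t^2+\alpha\hat w$. Eliminating $A_1$ and $A_2$, we obtain

$$(16s+4\alpha)(t-s)=4\alpha(s-\hat w)+\alpha^2(1-\hat m^2/s). \tag{16}$$

We may assume $\theta<1-w$. Put $\theta'=\theta/3$. If $s\ge\hat w+\theta'$, the right side of (16) is at least $4\alpha\theta'+\alpha^2\theta'/s$, so

$$t-s\ge\frac{\alpha\theta'}{4s}. \tag{17}$$

Induction now shows that $s_n\le\hat s$ for all $n$. At the first step, $\alpha=\hat\tau\to\infty$, so (17) is impossible and $s_1<\hat w+\theta'$. At any later step with $s_n\ge\hat w+\theta'$, (17) gives

$$s_n-s_{n-1}\le\beta_n\hat s-\frac{\beta_n^2\hat\tau\theta'}{4\hat s}\le\frac{\hat s^3}{\hat\tau\theta'}.$$

Therefore $s_n\le\hat w+\theta'+n\hat s^3/(\hat\tau\theta')$, which proves the theorem. ∎

## Appendix D. Error of the SML Rule

It suffices to consider deterministic sequences satisfying (15) and to pass to subsequences. Let $\mathcal H$ be the set of monic, real-rooted polynomials of degree $K$ whose zeros have sum $\sum_kx_k$.

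On $\mathcal H$, define $\Phi_\alpha f=\Phi(f,\alpha q)$. The polynomial $q$ is positive and has degree $2K-2$. As $\alpha\to\infty$, $K-1$ pairs of zeros of $f^2+\alpha q$ tend to those of $q$, and the real part of the last pair is determined by the sum. Thus $\Phi_\alpha f$ has a limit $f_*\in\mathcal H$ that does not depend on $f$. Put $\Phi_\infty f=f_*$.

The same reasoning applies to (5). If $f_{n-1}\to f\in\mathcal H$ and $\beta_n^2\tau\to\alpha\in[0,\infty]$, then $f_n\to\Phi_\alpha f$. Here we use that finite $\alpha$ forces $\beta_n\to0$. In particular, $f_1\to f_*$. A fixed finite grid allows only $\alpha\in\{0,\infty\}$, and then every step tends to $f_*$.

For diagonal $S_0$, put $\langle f,g\rangle=\sum_kS_{kk}f(x_k)g(x_k)$. Then $L(f)=\|f\|^2=\|f-p\|^2$, and $\|\cdot\|$ is a norm on polynomials of degree less than $K$. The function $q=\sum_kl_k^2/S_{kk}$ is the diagonal of the reproducing kernel of this space, and $\langle q,1\rangle=K$. Related positive polynomials and their equilibrium nodes appear in [17].

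**Lemma 5.** *Let $S_0$ be diagonal. For every compact $\mathcal K\subset\mathcal H$ there is $c>0$ such that*

$$\|\Phi_\alpha f\|\le(1-c\alpha)\|f\|\qquad\text{for }f\in\mathcal K,\ 0\le\alpha\le c\|f\|.$$

*Proof.* By compactness, it suffices to work near one polynomial $f^\circ$. Write $f^2+\alpha q=\prod_k((x-a_k)^2+b_k^2)$ and $g=\Phi_\alpha f$.

Suppose first that $f^\circ$ has a multiple zero. On the real axis,

$$f^2+\alpha q\ge g^2+\sum_kb_k^2\Big(\frac{g}{x-a_k}\Big)^2.$$

Monic polynomials of degree $K-1$ have squared norm at least some $c_0>0$. Hence

$$\|g\|^2\le\|f\|^2+K\alpha-c_0\sum_kb_k^2.$$

As $(f,\alpha)\to(f^\circ,0)$, two pairs, say those with $k=1,2$, approach the multiple zero. Evaluating the factorization at $a_1$ gives $\alpha q(a_1)\le o(1)\,b_1^2$. Thus $\|g\|^2\le\|f\|^2-\alpha$ nearby, which suffices.

Suppose next that $f^\circ$ has simple zeros. Let $t_k$ be the zeros of $f$, and let $\lambda_k$ be their Lagrange polynomials. The quadratic factors depend analytically on $(f,\alpha)$. Differentiating the factorization at $\alpha=0$, and evaluating at $t_k$ to find the derivative of $b_k^2$, gives

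$$2f\dot g=q-\sum_kq(t_k)\lambda_k^2. \tag{18}$$

Let $\mathsf G$ be the Gram matrix of the $\lambda_k$, and let $\mathsf C$ be its normalization to unit diagonal. The reproducing property gives $q(t_k)=(\mathsf G^{-1})_{kk}$. Therefore

$$-\frac{d}{d\alpha}\|g\|^2\Big|_{\alpha=0}=\operatorname{Tr}\mathsf C^{-1}-K=\operatorname{Tr}(\mathsf C^{-1}+\mathsf C-2I)\ge\frac{\|\mathsf C-I\|_F^2}K.$$

The polynomials $f/((x-t_1)(x-t_l))$, $l\ge2$, form a basis in degree at most $K-2$. Their inner products with $f$ are bounded multiples of $\mathsf C_{1l}$. Expanding $f-p$ in this basis gives

$$\|f\|^2=\langle f,f-p\rangle\lesssim\|f\|\,\|\mathsf C-I\|_F.$$

So the derivative of $\|g\|^2$ is at most $-c_1\|f\|^2$ for some $c_1>0$.

By (18), $\dot g=0$ when $f=p$, and hence $\dot g=O(\|f\|)$. For $\alpha\le\|f\|$, Taylor's formula now yields

$$\|g\|^2\le(1-c_1\alpha)\|f\|^2+O(\alpha^2\|f\|).$$

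The last term is absorbed when $\alpha\le c\|f\|$. ∎

*Proof of Theorem 3.* Suppose that $f_*=p$, and let $q_0$ be the leading coefficient of $q$. Then $q=q_0\prod_{k\ne i}((x-x_k)^2+b_k^2)$ for some $i$, so $q(x_i)\ge q_0p'(x_i)^2$. However, $q_0=\sum_kq(x_k)/p'(x_k)^2$ is a sum of at least two positive terms. This contradiction proves the bound on $\mathcal E_1$.

Let $e_n$ be the norm of the limit of $f_n$. Since $1\in\Gamma$, we have $e_{n+1}\le e_n$. Apply Lemma 5 to $\mathcal K=\{f\in\mathcal H:\|f\|\le e_1\}$.

If $e_n>0$, then $1\ll\tau\ll M$ implies that $\Gamma$ eventually contains a point with $\beta^2\tau\in[ce_n/4,ce_n]$. The SML choice is at least as good, so $e_{n+1}\le e_n(1-c^2e_n/4)$. Thus $1/e_{n+1}\ge1/e_n+c^2/4$, and $e_n=O(1/n)$.

Since $p$ has simple zeros, the ordered zeros of any $f\in\mathcal K$ are within $O(\|f\|)$ of the $x_k$. ∎

*Proof of Theorem 4.* The limits have the form $x^2-s$, and $L(x^2-s)$ is proportional to $(1-s)^2$. The SML rule therefore selects the attainable $s$ nearest to $1$. The first step gives $s=m^2$.

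From a current value $t\ge m^2$, the attainable values for $\alpha\in[0,\infty]$ form an interval containing $t$ and $m^2$. After rescaling $\alpha$ by $q_0$, its positive points with finite $\alpha$ satisfy (16) without hats. Conversely, every positive solution $(s,\alpha)$ of (16) gives a real factorization of the positive quartic, and is thus attained.

There is no solution with $0<s<m^2$, because the two sides of (16) then have opposite signs. This settles the case $m^2\ge1$.

For $s>t$, regard (16) as a quadratic equation in $\alpha$. It has a positive root exactly when $t+w-2s\ge2\sqrt{(s-t)(s-m^2)}$, that is, when

$$\sqrt{s-t}+\sqrt{s-m^2}\le\sqrt{w-m^2}.$$

If $t=m^2+(w-m^2)\mu^2$ with $0\le\mu<1$, the largest such $s$ is

$$m^2+(w-m^2)\Big(\frac{1+\mu^2}2\Big)^2.$$

The rule takes this value until $1$ becomes attainable, and it remains at $1$ afterwards. This is (6). ∎

## References

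[1] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[2] A. J. Barabell, "Improving the resolution performance of eigenstructure-based direction-finding algorithms," *Proc. ICASSP*, 1983.

[3] M. Kaveh and A. J. Barabell, "The statistical performance of the MUSIC and the minimum-norm algorithms in resolving plane waves in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[4] H. B. Lee and M. S. Wengrovitz, "Resolution threshold of beamspace MUSIC for two closely spaced emitters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[5] P. Stoica and K. C. Sharman, "Maximum likelihood methods for direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[6] M. Shaghaghi and S. A. Vorobyov, "Subspace leakage analysis and improved DOA estimation with small sample size," arXiv:1502.00139, 2015.

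[7] S. F. B. Pinto and R. C. de Lamare, "Multi-step knowledge-aided iterative ESPRIT for direction finding," arXiv:1805.00169, 2018.

[8] B. D. Rao and K. V. S. Hari, "Performance analysis of root-MUSIC," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[9] W. Li, Z. Zhu, W. Gao, and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," arXiv:2105.14304, 2021.

[10] W. Huang and P. Liu, "Stability analysis of single- and multi-snapshot ESPRIT," arXiv:2611.13633, 2026.

[11] H. Huber and W. Li, "A sharp analysis of Root-MUSIC: Locations of correct and extraneous roots," preprint, 2026 (cited from memory; not used in the proofs).

[12] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramér–Rao bound," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[13] S. T. Smith, "Statistical resolution limits and the complexified Cramér–Rao bound," *IEEE Trans. Signal Process.*, vol. 53, 2005.

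[14] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021.

[15] G. W. Stewart, "Error and perturbation bounds for subspaces associated with certain eigenvalue problems," *SIAM Rev.*, vol. 15, 1973.

[16] D. Braess and K. P. Hadeler, "Simultaneous inclusion of the zeros of a polynomial," *Numer. Math.*, vol. 21, 1973.

[17] G. Semmler and E. Wegert, "Finite Blaschke products with prescribed critical points, Stieltjes polynomials, and moment problems," *Anal. Math. Phys.*, vol. 9, 2019.
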